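# A Short Proof of Sorour's Theorem on the Driml-Nedoma Procedure

Claude

*Autonomous unpublished manuscript*

Sorour proved that the continuous Robbins-Monro procedure with gain $1/t$ approaches the roots of a continuous regression function with probability one. The function is to have finitely many roots and to be bounded away from zero, with the restoring sign, near infinity; the noise is to lie between two processes whose time averages tend to zero. We derive this theorem, under the same hypotheses, from one differential identity. We also give a short proof of his Kiefer-Wolfowitz theorem, which assumes a Lipschitz derivative and second-moment bounds on the noise.

## 1. INTRODUCTION

The continuous form of the Robbins-Monro procedure [13] studied by Driml and Nedoma [4] was extended by Sorour [14] to the equation

$$\frac{dX(t)}{dt}=-\frac1t\,\bigl[r(X(t))+\zeta(t,X(t))\bigr],\qquad t\ge 1, \tag{1.1}$$

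where $r$ may have several roots. His main result [14, Theorem 4.1] is that $X(t)$ approaches the set of roots under the conditions **A 1**, **B 1** and **B 2** recalled below. His proof imports an integral inequality from [4]. It shows first that the roots are approached along a sequence of times, and then rules out later excursions case by case.

The shortest related arguments known to us are those of Pemantle [10, Lemma 2.6] and Renlund [12, Section 2.2], which generalize a result of Hill, Lane and Sudderth [6]. They concern discrete time and bounded drift. They use the convergence of the weighted sum of the noise to show that a band on which the drift has one sign is eventually crossed in one direction only. The corresponding integral $\int^\infty\zeta\,dt/t$ need not converge under **B 2**, so a further estimate is needed to adapt them. The general differential equation method [1], [8] requires a separate proof of boundedness and a limit set theorem.

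In this paper we add to $X$ the running average of the noise along the trajectory. The noise then cancels from the equation, except for that average. The band can be replaced by a single level, and there it suffices to look at the sign of a derivative. No integral inequality, excursion estimate or preliminary bound on $X$ is needed.

Both ingredients have precedents. Conditions on averages of the noise occur in Ljung [9] and in Wang, Chong and Kulkarni [15]. Correcting the iterates by the averaged noise is a device used by Bravo and Cominetti [2] and by Chandak [3] for nonexpansive and contractive maps. One-way passage underlies the arguments of [6], [10], [12] and [14], and it is used at single points for diffusions by Phan, Duan and Tian [11]. Our contribution is the short proof obtained by combining the two.

We also treat the Kiefer-Wolfowitz procedure [7] under Sorour's conditions **A 2**, **B 1** and **C 1**. The law of large numbers needed for it is proved here without subsequences or the Borel-Cantelli lemma. No result of the cited papers is used in our proofs.

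## 2. BASIC ASSUMPTIONS AND NOTATION

We work on a complete probability space $(\Omega,\mathfrak F,P)$ and write $E$ for expectation. The distance from a real number $x$ to a set $\Theta$ is $\varrho(x,\Theta)$, and a prime on a function denotes its derivative in $t$. The standing assumptions are those of [14]:

- (i) $r$ is a continuous real function on the real line;
- (ii) with probability one, the real random function $\zeta(t,x)$ is jointly continuous in $t\ge0$ and $x$;
- (iii) $a(t)=c(t)=1$ for $0\le t\le1$, while $a(t)=1/t$ and $c(t)=t^{-\gamma}$ for $t>1$, where $\gamma>0$.

## 3. CONDITIONS AND PRELIMINARIES

*Conditions on the regression function*

**A 1:** The roots of $r$ form a finite set $\theta_1<\dots<\theta_n$, and for each $\delta>0$

$$\sup_{x<\theta_1-\delta}r(x)<0,\qquad \inf_{x>\theta_n+\delta}r(x)>0 .$$

**A 2:** The function $r$ has a derivative $\bar r$, which is Lipschitz with some constant $K$ and satisfies **A 1** in place of $r$.

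*Conditions on the noise*

**B 1:** There are real processes $h_1,h_2$ with continuous paths such that, with probability one, $h_1(t)\le\zeta(t,x)\le h_2(t)$ for all $t$ and $x$.

**B 2:** With probability one, $t^{-1}\int_0^t h_i(\tau)\,d\tau\to0$ as $t\to\infty$, for $i=1,2$.

**C 1:** For $h=h_1$ and $h=h_2$, put $C(s,t)=E\,h(s)h(t)$. The function $C(t,t)$ is finite and continuous, and there are positive constants $M,k,\alpha$ such that for all large $t$

$$C(t,t)\le M,\qquad \frac1{t^2}\int_0^t\!\!\int_0^t|C(\sigma,\tau)|\,d\sigma\,d\tau\le\frac{k}{t^{\alpha}} .$$

**Remark 3.1.** In [14] the function $C$ is called the covariance function, and the calculations there use it as $E\,h(s)h(t)$. For processes with mean zero this is the centred covariance.

**Remark 3.2.** Since the paths are continuous, replacing the lower limit $0$ by $1$ does not affect the limit of a time average. We use the lower limit $1$ below.

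## 4. ALMOST SURE CONVERGENCE OF THE ROBBINS-MONRO PROCEDURE

Consider, for $t\ge0$ and an arbitrary initial value, the equation

$$X'(t)=-a(t)\bigl[r(X(t))+\zeta(t,X(t))\bigr]. \tag{4.1}$$

Local solutions exist by Peano's theorem. Under **A 1** and **B 1** we have $X'\le|h_1|$ when $X>\theta_n$, and $X'\ge-|h_2|$ when $X<\theta_1$. So no solution escapes in finite time, and each extends to $[0,\infty)$. Uniqueness is not needed.

**Theorem 4.1.** *Assume **A 1**, **B 1** and **B 2**. With probability one, every solution of (4.1) converges to a root of $r$ as $t\to\infty$. In particular $\varrho(X(t),\Theta)\to0$, where $\Theta=\{x:r(x)=0\}$.*

**Proof.** Fix an outcome for which (ii), **B 1** and **B 2** hold, and a solution $X$. For $t\ge1$ put

$$z(t)=\zeta(t,X(t)),\qquad e(t)=\frac1t\int_1^t z(\tau)\,d\tau,\qquad Y(t)=X(t)+e(t).$$

The average $e(t)$ lies between the averages of $h_1$ and $h_2$, so $e(t)\to0$. Adding $tX'=-r(X)-z$ and $te'=z-e$, we obtain

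$$tY'(t)=-r\bigl(Y(t)-e(t)\bigr)-e(t). \tag{4.2}$$

*The limit exists.* Let $\liminf Y<y<\limsup Y$. Then $Y$ reaches the level $y$ at arbitrarily late times from below, with $Y'\ge0$, and at arbitrarily late times from above, with $Y'\le0$. Along either sequence of times, the right side of (4.2) tends to $-r(y)$. Hence $r(y)=0$. Since $r$ cannot vanish on a whole interval, $\liminf Y=\limsup Y$. Thus $Y$ and $X=Y-e$ have a common limit $L\in[-\infty,\infty]$.

*The limit is a root.* Suppose it is not. Then $r(X(t))$ eventually has one sign and is bounded away from zero, by continuity if $L$ is finite and by **A 1** if $L$ is infinite. If the sign is positive, (4.2) gives $Y'(t)\le-m/t$ for some $m>0$ and all large $t$. So $L=-\infty$, and **A 1** makes the sign negative, a contradiction. If the sign is negative, the same reasoning gives $L=+\infty$, and **A 1** makes the sign positive. ∎

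**Remark 4.1.** The conditions on the noise served only to give $e(t)\to0$. We have therefore proved the following deterministic statement. *Let $f$ be continuous and satisfy **A 1**, and let $z$ be continuous on $[1,\infty)$ with $t^{-1}\int_1^tz(\tau)\,d\tau\to0$. If $tX'=-f(X)-z$ on $[1,\infty)$, then $X$ converges to a root of $f$.*

**Remark 4.2.** The conclusion $\varrho(X(t),\Theta)\to0$ remains true if in **A 1** we allow any nonempty compact set of roots, with least element $\theta_1$ and greatest element $\theta_n$. If $\liminf Y<\limsup Y$, the first step shows that the closed interval between them lies in $\Theta$. Otherwise the second step applies.

## 5. ALMOST SURE CONVERGENCE OF THE KIEFER-WOLFOWITZ PROCEDURE

The equation is now

$$X'(t)=-\frac{a(t)}{2c(t)}\bigl[r(X(t)+c(t))-r(X(t)-c(t))+\zeta(t,X(t))\bigr]. \tag{5.1}$$

Under **A 2**, the difference $r(x+c(t))-r(x-c(t))$ is positive for $x>\theta_n+1$ and negative for $x<\theta_1-1$. Together with **B 1**, this shows as in Section 4 that solutions exist and extend to $[0,\infty)$.

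We need the law of large numbers stated in [14, Lemma 5.1]. Our proof bounds a supremum by one value of the function plus an integral of its derivative. This is a classical device, familiar for instance from Gallagher [5].

**Lemma 5.1.** *Let $h$ be a real process with continuous paths satisfying **C 1**, and let $0\le\gamma<\alpha/4$. Then, with probability one,*

$$u(t)=\frac1t\int_1^t\tau^{\gamma}h(\tau)\,d\tau\to0\qquad\text{as } t\to\infty .$$

**Proof.** By Fubini's theorem and **C 1**, we have $E\,u(t)^2\le k\,t^{2\gamma-\alpha}$ for large $t$. From $tu'=t^\gamma h-u$ we get $(u^2)'\le2t^{\gamma-1}|hu|$. Therefore, for every $s\ge1$,

$$\limsup_{t\to\infty}u(t)^2\le u(s)^2+2\int_s^\infty t^{\gamma-1}|h(t)u(t)|\,dt .$$

For large $s$, take expectations and apply the Cauchy-Schwarz inequality:

$$E\limsup_{t\to\infty}u(t)^2\le k\,s^{2\gamma-\alpha}+2\sqrt{Mk}\int_s^\infty t^{2\gamma-\alpha/2-1}\,dt .$$

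Since $2\gamma<\alpha/2$, the right side tends to zero as $s\to\infty$. ∎

**Theorem 5.1.** *Assume **A 2**, **B 1** and **C 1**, and let $0<\gamma<\alpha/4$. With probability one, every solution of (5.1) converges to a root of $\bar r$ as $t\to\infty$. In particular $\varrho(X(t),\Theta)\to0$, where $\Theta=\{x:\bar r(x)=0\}$.*

**Proof.** For $t\ge1$, equation (5.1) reads $tX'=-\bar r(X)-z$ with

$$z(t)=b(t)+\tfrac12t^\gamma\zeta(t,X(t)),\qquad b=\frac{r(X+c)-r(X-c)}{2c}-\bar r(X).$$

The function $z$ is continuous. The mean value theorem gives $|b(t)|\le Kt^{-\gamma}$, so the time average of $b$ tends to zero. The time average of $t^\gamma\zeta(t,X(t))$ lies between those of $t^\gamma h_1(t)$ and $t^\gamma h_2(t)$, and both tend to zero with probability one by Lemma 5.1. Remark 4.1, applied with $f=\bar r$, gives the conclusion. ∎

**Remark 5.1.** In [14, Theorem 5.1] the range is printed as $0\le\gamma<\alpha/4$, but the standing assumption (iii) of that paper excludes $\gamma=0$. The exclusion is necessary. Take $\gamma=0$, $\zeta=0$, and $r(x)=4x^2$ for $x\ge0$, $r(x)=x^2$ for $x\le0$. Then **A 2** holds and $\Theta=\{0\}$. Yet $r(2/3)=r(-4/3)$, so the constant $X=-1/3$ solves (5.1).
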